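\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Selecting Groups from Fewer Samples than Coefficients:\\
An Interactive Greedy Approach and the Exact Minimax Staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of group sparsity under correlated designs asks for at least as many observations as there are nonzero coefficients. We determine what can be achieved with fewer, when the aim is to select the groups rather than to fit them. Consider $m$ groups of $q\ge\log(m/k)$ features, with an unknown covariance of condition number at most $\kappa$. A procedure may keep a slowly growing multiple of $k$ groups, and its regret is the fraction of variance that it loses against the best $k$ groups. We prove that the minimax regret is a staircase in the sample size. For $L=1,2,\ldots$, it drops at a sample size of order $kq^{1-1/(2L)}\{\log(m/k)\}^{1/(2L)}$. Its limit after the $L$th drop is exactly the worst-case relative squared error of $L$ conjugate gradient iterations. A linear-time interactive greedy algorithm attains every step, without a model for the response. The matching lower bound applies to all procedures, even in Gaussian linear models. We also find how unlabeled data move the steps, and the sample size needed to capture every relevant group.
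\end{abstract}

\noindent{\small{\bf Key Words:} cavity method, Chebyshev polynomial, group sparsity, minimax regret, semi-supervised learning, sensor selection}

\section{Introduction}\label{sec:intro}

In many high-dimensional regression problems the features come in known groups, and the main decision is which groups to keep. Let $(x,y)\in\R^p\times\R$ be centered, with $\E y^2=1$, $\Sigma=\E xx^T$ and $\gamma=\E yx$. The $p=mq$ features form $m$ groups of size $q$, indexed by $G=\{1,\ldots,m\}$. The fraction of variance explained by a group set $T\subset G$, and its best value over $k$ groups, are
\[
R^2(T)=\gamma_T^T\Sigma_{TT}^{-1}\gamma_T,\qquad R_k^2=\max_{|S|\le k}R^2(S).
\]
From $n$ observations we wish to find a small set $\hat G$ for which $R^2(\hat G)$ is close to $R_k^2$.

The usual guarantees for this task begin at $n\gtrsim kq+k\log m$. The term $kq$ is unavoidable if coefficients are to be estimated. To see this, take a linear model with $\Sigma=I$ whose coefficient $w$ is uniform on a sphere in $kq$ known coordinates. The part of $w$ orthogonal to the observed rows is symmetric given the data. Hence every estimator has mean squared error at least $(1-n/(kq))\|w\|^2$, and for $n\ll kq$ none improves appreciably on zero.

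Selection is a different task, and it often comes first. In the smart-home study of \citet{qian}, a group is a sensor and the aim is to install few sensors. One would like to choose them from a short pilot in which all sensors are present, and to train a predictor later with only the chosen ones. This raises the question of how well groups can be selected when $n\ll kq$.

Suppose that $\Sigma$ is unknown and has condition number at most $\kappa>1$. Let $\mathcal T_L$ be the Chebyshev polynomial of degree $L$, let $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and define
\begin{equation}\label{eq:main}
n_L=k\,q^{1-\frac1{2L}}\Bigl(\log\frac mk\Bigr)^{\frac1{2L}},\qquad
\eps_L=\mathcal T_L\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr)^{-2}=\Bigl(\frac{2\varrho^L}{1+\varrho^{2L}}\Bigr)^2 .
\end{equation}
Our main result is that, if $\hat G$ may contain a slowly growing multiple of $k$ groups,
\[
\inf_{\hat G}\,\sup\ \E\bigl\{R_k^2-R^2(\hat G)\bigr\}\longrightarrow\eps_L
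\qquad\text{whenever}\quad n_L\ll n\ll n_{L+1}.
\]
For example, take $\kappa=4$ and ignore the logarithms. The regret falls from $100\%$ to $36\%$ at $n=kq^{1/2}$, to $4.8\%$ at $n=kq^{3/4}$, and to $0.55\%$ at $n=kq^{5/6}$. Between these sample sizes it does not move.

\section{Related Work and Contribution}

\subsection{Related Work}

The benefit of a known grouping was established for the group Lasso by \citet{huang} and \citet{lounici}. \citet{qian} obtained it for a greedy method. Their interactive greedy algorithm (IGA) extends the forward-backward scheme of \citet{zhang}, and lets a human operator choose any group whose score is within a factor $\lambda$ of the best. These analyses need the sample Gram matrix of $k$ groups to be invertible, and so they need $n\ge kq$. Approximation ratios for greedy maximization of $R^2$ go back to \citet{das}, who assume that $R^2$ can be evaluated.

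It is known that a group can be detected at a weaker signal than is needed to estimate it. \citet{wahl} showed this for additive models with dependent covariates, using exhaustive search and again $n\gtrsim kq$. \citet{butucea} found the selection boundary in the sequence model. For multi-task problems with independent isotropic designs, the results of \citet{ramesh} correspond to about $k\sqrt{q\log m}$ measurements in total. Marginal screening \citep{fan,bajwa} needs no matrix inversion, but it overlooks groups that matter only through their correlation with other groups.

The closest earlier work is that of \citet{kong}, which builds on \citet{dicker} and \citet{verzelen}. They estimate the explained variance of one dense $d$-dimensional model with unknown covariance. For accuracy $\eps$ and a bounded condition number, they give upper and lower bounds of the form $d^{1-1/\log(1/\eps)}$ on the sample size. They also suggest using such estimates to decide which features to collect. We take from them the idea of combining unbiased estimates of $\gamma^T\Sigma^j\gamma$ with polynomial approximation, and the scales $d^{1-1/j}$ appear in their variance bound. They do not treat the search among groups or identify a limiting risk.

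\begin{table}[ht]
\centering
\caption{Sample sizes for group selection with an unknown correlated design, when $q\ge\log m$. Constants are omitted.}
\medskip
{\small
\begin{tabular}{llll}
\toprule
Method & Sample size & Conclusion & Reference\\
\midrule
Group Lasso & $kq$ & estimation & \citet{huang}\\
IGA & $kq$ & estimation, selection & \citet{qian}\\
Exhaustive search & at least $kq$ & selection & \citet{wahl}\\
\midrule
Twin IGA & $n\gg n_L$ & regret $\le\eps_L+o(1)$ & Theorem~\ref{thm:upper}\\
Any procedure & $n\ll n_{L+1}$ & regret $\ge\eps_L-o(1)$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}}
\end{table}

Our lower bound uses two classical ideas. One is the extremal tridiagonal matrix for the conjugate gradient method \citep{greenbaum,nemirovsky}. The other is the cavity method for posterior overlaps \citep{talagrand,lelarge}. We prove the versions that we need.

\subsection{Our Contribution}

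This literature leaves three questions open. (1) Can correlated groups be selected from far fewer than $kq$ observations? (2) What is the best possible accuracy at each sample size? (3) Can a fast greedy method with an operator in the loop attain it?

\begin{itemize}
\item We determine the minimax regret below $kq$ (Theorem~\ref{thm:stair}). The heights of the steps are exact, and their locations are exact up to constant factors. The theorem ties sample complexity to iteration complexity: $n_L$ observations are worth $L$ exact gradient evaluations, and no procedure can extract more. It covers unlabeled data as well. With order $kq$ unlabeled observations, all the steps merge into one at $k\sqrt{q\log(m/k)}$ labels.

\item The upper bound is attained by an interactive greedy algorithm that reads each observation once. It needs neither a linear model nor sparsity, and the operator's choices do not change the limit. In sparse models, we also find the order of the sample size needed to capture all relevant groups (Theorem~\ref{thm:support}).
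\end{itemize}

Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:theory} states the results. All proofs are in the Supplement.

\section{Our Proposal}\label{sec:alg}

When $n\ll kq$, an estimated gradient consists almost entirely of noise. The inner product of two independent estimates is nevertheless unbiased for the squared norm of their common mean. Our algorithm ranks groups by such inner products, and we call it twin IGA.

\subsection{A Heuristic Example}

Let $v_1$ and $v_2$ be unknown unit vectors in groups 1 and 2. Suppose that $v_1^Tx$ and $v_2^Tx$ have correlation $3/5$, and that $\gamma$ is a multiple of $v_1$. Group 2 is then independent of $y$, yet dropping it loses $36\%$ of the explained variance.

The sample version $\hat\gamma$ has noise variance about $1/n$ in each coordinate. A twin product in one group therefore fluctuates by about $\sqrt q/n$, and group 1 stands out once $n\gg q^{1/2}$. To see group 2, we multiply the group-1 part of $\hat\gamma$ by a fresh sample covariance. The input has squared norm about $q/n$, so the output has noise variance about $q/n^2$ in each coordinate. Its mean has a component along $v_2$, which stands out once $n\gg q^{3/4}$.

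In a longer chain, each further link multiplies the noise variance by $q/n$. The $L$th group thus appears at $n=q^{1-1/(2L)}$. Theorem~\ref{thm:lower} will show that no method can find it sooner.

\subsection{Twin IGA Algorithm}

We observe $N\ge n$ independent feature vectors, of which $n$ carry labels. The supervised case is $N=n$. Fix a depth $L\ge1$. Form $2(L+1)$ labeled batches of size $\lfloor n/(4L+4)\rfloor$. From the remaining feature vectors, form $2L(L+1)$ feature batches of size $\lfloor N/\{4L(L+1)\}\rfloor$.

Let $\Pi_T$ be the projection onto the coordinates of a group set $T$. Given sets $U_1,\ldots,U_{i-1}$, a \emph{run} of length $i$ computes
\begin{equation}\label{eq:run}
\hat u_1=\hat\gamma,\qquad \hat u_{j+1}=\hat\Sigma_j\Pi_{U_j}\hat u_j\quad(1\le j<i).
\end{equation}
Here $\hat\gamma$ averages $yx$ over an unused labeled batch, and each $\hat\Sigma_j$ averages $xx^T$ over an unused feature batch.

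\begin{algorithm}[ht]
\caption{Twin IGA, forward steps.}\label{alg:twin}
\begin{algorithmic}[1]
\REQUIRE $k$, $L$, an integer $a\ge2$, a discount $0<\lambda\le1$
\ENSURE $U_L$
\STATE $U_0=\emptyset$
\FOR{$i=1,\ldots,L$}
\STATE make two new runs of length $i$, with outputs $\hat u_i$ and $\hat u_i'$
\STATE $\beta_g=\max\{\ip{\hat u_{i,g}}{\hat u'_{i,g}},0\}^{1/2}$ for each $g\in G$
\STATE let the operator choose $B_i\subset G\setminus U_{i-1}$ of size $k_i=a^{L+1-i}k$ such that
\[
\min_{g\in B_i}\beta_g\ \ge\ \lambda\max_{g\notin U_{i-1}\cup B_i}\beta_g
\]
\STATE $U_i=U_{i-1}\cup B_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The $k_i$ remaining groups with the largest scores are always an admissible choice. The operator may use any outside knowledge and all data processed so far, but not the unused batches. The sizes $k_i$ decrease geometrically, so that groups added late would have had little effect on the earlier rounds. The matrices $\hat\Sigma_j$ are never formed, and the total cost is $O(Np)$.

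\subsection{A Backward Step}

If exactly $k$ groups are wanted, we prune $U_L$. Define $\phi_1,\ldots,\phi_L$ by
\begin{equation}\label{eq:cheb}
\pi_L(t)=\sqrt{\eps_L}\ \mathcal T_L\Bigl(\frac{\kappa+1-2\kappa t}{\kappa-1}\Bigr)=1-\sum_{i=1}^L\phi_it^i,
\end{equation}
and note that $|\pi_L|\le\sqrt{\eps_L}$ on $[1/\kappa,1]$. Make two more runs of length $L$. Form $\hat w=\sum_i\phi_i\Pi_{U_i}\hat u_i$ from the first and $\hat w'$ in the same way from the second. Keep the $k$ groups of $U_L$ with the largest scores $\beta_g=\max\{\ip{\hat w_g}{\hat w'_g},0\}^{1/2}$.

\section{Theoretical Results}\label{sec:theory}

We first allow a general response, and then specialize to sparse linear and logistic models.

\subsection{A General Setting}

Let $b$ be the number of groups that a procedure may return, and put $\ell=\log(m/k)$. Throughout, $k\le b\le\sqrt{km}$ and $q\ge\ell\ge1$. Fix $\kappa>1$ and $K\ge2$, and write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm.

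\begin{assumption}\label{ass}
The pair $(x,y)$ is centered, $\E y^2=1$ and $\|y\|_{\psi_2}\le K$. For every unit vector $u$ supported on at most $2b$ groups,
\[
\kappa^{-1}\le u^T\Sigma u\le1\qquad\text{and}\qquad\|u^Tx\|_{\psi_2}\le K.
\]
\end{assumption}

This is a sparse eigenvalue condition on the population, so it does not force $n\ge kq$. The sample sizes enter our results through
\[
\Gamma_L=\frac{n}{k\sqrt{q\ell}}\Bigl(\frac{\min(N,kq)}{kq}\Bigr)^{L-1}\quad(L\ge1),\qquad\Gamma_0=\infty .
\]

\begin{theorem}\label{thm:upper}
Fix $L\ge1$, $\lambda\in(0,1]$ and $\eta>0$. There are $a$ and $C$, depending only on $L,\lambda,\eta,\kappa,K$, with the following property. Suppose that Assumption~\ref{ass} holds, $b\ge Ck$ and $\Gamma_L\ge C$. Then, for any operator, Algorithm~\ref{alg:twin} returns at most $2a^Lk\le b$ groups, and with probability at least $1-Ck/m$,
\[
R^2(U_L)\ge(1-\eps_L)R_k^2-\eta .
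\]
\end{theorem}

By a \emph{Gaussian linear model} we mean that $x\sim N(0,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq I$, and that $y$ is $x^Tw$ plus independent centered Gaussian noise, with $\E y^2=1$. Such a model satisfies Assumption~\ref{ass}. A group $g$ is \emph{relevant} if $w_g\ne0$.

\begin{theorem}\label{thm:lower}
Fix $L\ge0$, $r\in(0,1)$ and $\eta>0$. There are $c,C>0$, depending only on $L,r,\eta,\kappa$, with the following property. Suppose that $k\ge L+1$, $m\ge Ck$ and $\Gamma_{L+1}\le c$. Then, for every possibly randomized procedure with $|\hat G|\le b$, there is a Gaussian linear model with at most $k$ relevant groups and $R_k^2=r$ under which
\[
\E R^2(\hat G)\le(1-\eps_L)R_k^2+\eta .
\]
\end{theorem}

Thus the ratio $1-\eps_L$ is optimal at every fixed signal-to-noise ratio, even with unlimited computation. Define the minimax regret
\[
\mathcal R=\inf_{\hat G:\,|\hat G|\le b}\ \sup_P\ \E_P\bigl\{R_k^2-R^2(\hat G)\bigr\},
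\]
where $P$ ranges over the distributions that satisfy Assumption~\ref{ass}.

\begin{theorem}\label{thm:stair}
Fix $L\ge0$, and consider a sequence of problems with $k\ge L+1$ and $b/k\to\infty$. If $\Gamma_L\to\infty$ and $\Gamma_{L+1}\to0$, then
\[
\mathcal R\longrightarrow\eps_L .
\]
In particular, this holds if $N=n$ and $n_L\ll n\ll n_{L+1}$, where $n_0=0$. The limit is the same if $P$ ranges only over Gaussian linear models with at most $k$ relevant groups.
\end{theorem}

The number $k$ may be bounded or may grow. Two special cases illustrate the theorem.

\begin{itemize}
\item \emph{No unlabeled data.} Let $N=n=kq^{t}$ with $0<t<1$, $q\to\infty$ and $\ell=q^{o(1)}$. If $1/(2-2t)$ is not an integer, the limit is $\eps_L$ with $L=\lfloor1/(2-2t)\rfloor$.
\item \emph{Ample unlabeled data.} If $N\gtrsim kq$, then $\Gamma_L\asymp\Gamma_1$ for every fixed $L\ge1$. By Theorems~\ref{thm:upper} and \ref{thm:lower}, $\mathcal R\to1$ for $n\ll k\sqrt{q\ell}$ and $\mathcal R\to0$ for $n\gg k\sqrt{q\ell}$.
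\end{itemize}

When $q\asymp\ell$, all the $n_L$ have the same order. The staircase is therefore a feature of large groups.

\subsection{Sparse Linear Model}

When the least squares coefficient is group sparse, the backward step removes the need for a budget larger than $k$.

\begin{theorem}\label{thm:back}
In the setting of Theorem~\ref{thm:upper}, suppose also that $\gamma=\Sigma w$, where $w$ is supported on a set $S$ of at most $k$ groups. Then $a$ and $C$ can be chosen so that, with probability at least $1-Ck/m$, the set $\hat G$ of $k$ groups left by the backward step satisfies
\[
R^2(S)-R^2(\hat G)\ \le\ \|w_{S\setminus\hat G}\|^2\ \le\ 2\eps_L\|w\|^2+\eta\ \le\ 2\kappa\eps_LR^2(S)+\eta .
\]
\end{theorem}

Theorem~\ref{thm:lower} applies with $b=k$. So in sparse linear models with a budget of exactly $k$, the minimax regret on the $L$th step is asymptotically between $\eps_L$ and $2\kappa\eps_L$.

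We turn to support recovery. Let $\mathcal P_\alpha$ be the class of Gaussian linear models in which each relevant group $g$ makes a unique contribution $R^2(G)-R^2(G\setminus\{g\})$ of at least $\alpha$.

\begin{theorem}\label{thm:support}
Fix $L\ge1$, $\alpha\in(\eps_L,\eps_{L-1})$, $\lambda\in(0,1]$ and $\eta>0$. Let $N=n$ and $q\ge\log m$, and put $n_*=q^{1-1/(2L)}(\log m)^{1/(2L)}$. There are $a,c,C>0$, depending only on $\alpha,\lambda,\eta,\kappa$, such that the following hold for $m\ge C$.
\begin{itemize}
\item Let $n\ge Cn_*$. Under every model in $\mathcal P_\alpha$, Algorithm~\ref{alg:twin} with $k=\lceil\kappa/\alpha\rceil$ returns at most $C$ groups, and these include all relevant groups with probability at least $1-C/m$.
\item Let $n\le cn_*$. For every procedure that returns at most $\sqrt m$ groups, there is a model in $\mathcal P_\alpha$ under which they include all relevant groups with probability at most $\eta$.
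\end{itemize}
\end{theorem}

The strength of the weakest group thus determines the \emph{exponent} of $q$ in the sample size. If the number of relevant groups is known, Theorem~\ref{thm:back} gives exact recovery at any depth $L'$ with $2\kappa\eps_{L'}<\alpha$. Both $L$ and the smallest such $L'$ equal $\log(1/\alpha)/\{2\log(1/\varrho)\}+O(1)$, where the remainder is bounded in terms of $\kappa$ alone.

\subsection{Sparse Logistic Regression}

Let $x\sim N(0,\Sigma)$ satisfy Assumption~\ref{ass}, and let $y\in\{-1,1\}$ follow a logistic model whose coefficient $w^*$ has at most $k$ nonzero groups. Then $\E(y\mid x)=\tanh(x^Tw^*/2)$. Gaussian integration by parts gives $\gamma=\Sigma w$, where $w$ is a positive multiple of $w^*$ \citep{brillinger}.

Write $s^2=w^{*T}\Sigma w^*$ and let $Z$ be standard normal. Then $\|w\|\ge(w^T\Sigma w)^{1/2}=\E\{Z\tanh(sZ/2)\}$, which increases with $s$. Hence, if $\|w^*\|$ is bounded away from zero, $b/k\to\infty$ and $\Gamma_L\to\infty$, Theorem~\ref{thm:back} yields
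\[
\|w^*_{G\setminus\hat G}\|^2\le(2\eps_L+\eta)\|w^*\|^2
\]
with probability tending to one. The algorithm does not need to know the link function.

\section{Conclusion}

Groups can be selected from polynomially fewer observations than are needed to fit them. With an unknown covariance, the optimal accuracy improves in discrete steps, each worth one conjugate gradient iteration, and an interactive greedy algorithm attains all of them.

Some questions remain. We have not found the regret inside the windows $n\asymp n_L$. For a budget of exactly $k$ groups, our bounds on the heights differ by a factor $2\kappa$. Our constants depend on $L$, so exact recovery of a growing number of groups is not covered. The constants have not been optimized, and we report no numerical experiments.

\newpage
\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\begin{center}{\Large Supplement}\end{center}

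Supplement~\ref{sec:A} proves the upper bounds, Supplement~\ref{sec:B} the lower bound, and Supplement~\ref{sec:C} their consequences. The lemmas are collected in Supplement~\ref{sec:D}. Constants may change from line to line and depend only on the parameters fixed in the theorem at hand. For a positive semidefinite matrix $H$, we write $\|u\|_H^2=u^THu$.

\section{Proofs of Theorems~\ref{thm:upper} and \ref{thm:back}}\label{sec:A}

In this section $C$ may depend on $a$, whereas $C_0$ depends only on $L$ and $\kappa$. We choose $a$ so that $\delta=5/(\lambda\sqrt a)$ is at most $1/2$ and $C_0\delta\le\eta$. We take $b\ge2a^Lk$, so that $|U_L|\le b$.

The population version of \eqref{eq:run} is $u_1=\gamma$ and $u_{j+1}=\Sigma\Pi_{U_j}u_j$. Put $z_i=\Pi_{U_i}u_i$ and $\tilde w=\sum_i\phi_iz_i$. For sets $T,T'$ of at most $b$ groups, Assumption~\ref{ass} gives $\|\gamma_T\|^2\le R^2(T)\le1$ and $\|\Pi_T\Sigma\Pi_{T'}\|\le1$. By induction $\|\Pi_Tu_i\|\le1$, and therefore
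\[
\|u_i\|^2\le2m/k,\qquad\|\tilde w\|\le C_0 .
\]

Let $\zeta=C(k\Gamma_L)^{-1/2}$ be the accuracy in Lemma~\ref{lem:score}. We take $\Gamma_L$ so large that $\zeta\le k_1^{-1/2}$. In particular, $\sqrt k\,\zeta\le\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call a group $g$ bad in round $i$ if $|\beta_g-\|u_{i,g}\||>\zeta$, and good otherwise. Given the earlier rounds, $u_i$ is fixed, and Lemma~\ref{lem:score} shows that each group is bad with probability at most $C(k/m)^2$. By Markov's inequality, the following holds with probability at least $1-Ck/m$: in every round, at most $k$ groups are bad and $\sum_{g\text{ bad}}\|u_{i,g}\|^2\le1/a$. We work on this event.

At least $k_i/2$ groups of $B_i$ are good. Since $\|\Pi_{B_i}u_i\|\le1$, one of them has $\|u_{i,g}\|\le\sqrt{2/k_i}$. By the selection rule, every good $g\notin U_i$ then satisfies
\[
\|u_{i,g}\|\le\zeta+\frac{\sqrt{2/k_i}+\zeta}{\lambda}\le\frac{2+\sqrt2}{\lambda\sqrt{k_i}} .
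\]
Let $|S|\le k$ and $U=U_L\cup S$. We have $|U\setminus U_i|\le k_{i+1}+\cdots+k_L+k\le2k_i/a$, so
\[
\|\Pi_Uu_i-z_i\|^2\le\frac{24}{a\lambda^2}+\frac1a\le\delta^2 .
\]
Let $H=\Pi_U\Sigma\Pi_U$. The last display says that $\|z_1-\Pi_U\gamma\|\le\delta$ and $\|z_{i+1}-Hz_i\|\le\delta$. As $\|H\|\le1$, it follows that $\|z_i-H^{i-1}\Pi_U\gamma\|\le i\delta$.

Let $w^U$ be the population least squares coefficient on $U$, so that $Hw^U=\Pi_U\gamma$ and $\|w^U\|_H^2=R^2(U)$. By \eqref{eq:cheb},
\begin{equation}\label{eq:krylov}
\|w^U-\tilde w-\pi_L(H)w^U\|\le C_0\delta .
\end{equation}
On the coordinates of $U$, the spectrum of $H$ lies in $[1/\kappa,1]$. Since $\tilde w$ is supported on $U_L$,
\[
R^2(U)-R^2(U_L)\le\|w^U-\tilde w\|_H^2\le\eps_LR^2(U)+C_0\delta .
\]
Finally, $R^2(U)\ge R^2(S)$ and $S$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:back}]
Now $w^U=w$ and $\|w\|^2\le\kappa R^2(S)\le\kappa$. By \eqref{eq:krylov},
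\[
\|w-\tilde w\|\le\sqrt{\eps_L}\,\|w\|+C_0\delta .
\]
Call $g$ bad if its backward score differs from $\|\tilde w_g\|$ by more than $\zeta$. Outside $U_L$ both quantities are zero. By Lemma~\ref{lem:score} and Markov's inequality, with probability at least $1-Ck/m$ at most $\delta^2k$ groups are bad and $\sum_{g\text{ bad}}\|\tilde w_g\|^2\le\delta^2$.

Let $t$ be the smallest score in $\hat G$. At least half the groups in $\hat G$ are good, so $t\le C_0/\sqrt k$. Put $D=S\setminus\hat G$ and $F=\hat G\setminus S$, so that $|D|\le|F|\le k$. Good groups in $D$ have $\|\tilde w_g\|\le t+\zeta$, and good groups in $F$ have $t\le\|\tilde w_g\|+\zeta$. Hence
\[
\|\tilde w_D\|\le t\sqrt{|F|}+2\delta,\qquad t\sqrt{|F|}\le\|\tilde w_F\|+\delta+t\delta\sqrt k .
\]
Since $w_F=0$,
\[
\|w_D\|\le\|(w-\tilde w)_D\|+\|(w-\tilde w)_F\|+C_0\delta\le\sqrt2\,\|w-\tilde w\|+C_0\delta .
\]
Thus $\|w_D\|^2\le2\eps_L\|w\|^2+C_0\delta$. The first inequality of the theorem follows from $R^2(S)-R^2(\hat G)\le\|w-\Pi_{\hat G}w\|_\Sigma^2$.
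\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:B}

We hide the worst case for conjugate gradients along a chain of random directions. Let $M=L+1$, $h=\lfloor k/M\rfloor$ and $d=hq$, so that $kq/(2M)\le d\le kq$. Take the $M\times M$ tridiagonal matrix $J$ and the vector $\omega$ of Lemma~\ref{lem:jacobi}.

Let $A_1,\ldots,A_M$ be disjoint sets of $h$ groups, called layers. The first $L$ layers are fixed, and $A_M$ is uniformly random among the remaining groups. Let $v_j$ be a uniform unit vector on the $d$ coordinates of $A_j$, independently over $j$, and put $V=(v_1,\ldots,v_M)$. The \emph{chain model} is the Gaussian linear model with
\[
\Sigma=I+V(J-I)V^T,\qquad w=\sqrt r\,V\omega,
\]
and noise variance $1-r$. It has at most $k$ relevant groups and $R_k^2=r$. Also $\gamma=\theta v_1$, where $\theta=\sqrt r\,\|J\omega\|\le1$.

\begin{theorem}\label{thm:hidden}
Fix $L\ge0$, $r\in(0,1)$ and $\eta>0$. There are $c,C>0$ such that the following holds if $N\le ckq$, $\Gamma_{L+1}\le c$ and $m\ge Ck$. In the chain model, every procedure with $|\hat G|\le\sqrt{km}$ satisfies $\E|\hat G\cap A_M|\le\eta h$.
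\end{theorem}

\begin{proof}
\emph{Step 1: moving the labels into one row.}
The label vector $\mathbf y$ is $N(0,I_n)$ for every $(A_M,V)$, and so it is independent of them. With probability at least $1-\eta/2$ we have $\|\mathbf y\|^2\le2n/\eta$. We condition on such a $\mathbf y$ from now on.

Given $V$ and its label $y$, a feature vector is normal with mean $\theta yv_1$ and covariance $I+V(\tilde J-I)V^T$, where $\tilde J=J-\theta^2e_1e_1^T$. Since $\omega^TJ\omega=1$, we have $\theta^2e_1e_1^T=rJ\omega\omega^TJ\preceq rJ$. Put $\bar\kappa=\kappa/(1-r)$. Then both $J$ and $\tilde J$ are tridiagonal with spectrum in $[1/\bar\kappa,1]$.

Multiply the matrix of labeled rows on the left by an orthogonal matrix that sends $\mathbf y$ to $(\|\mathbf y\|,0,\ldots,0)^T$. This loses no information. We obtain an $N\times p$ data matrix $X$ whose rows $x_s$ are independent given $V$, with
\[
\tau_s:=V^Tx_s\sim N(m_s,J_s),\qquad J_s\in\{J,\tilde J\},
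\]
where $m_1=\theta\|\mathbf y\|e_1$ and $m_s=0$ for $s\ge2$. The part of $x_s$ orthogonal to $V$ is an independent standard normal vector. Relative to $N(0,I_p)$, row $s$ therefore has density $\Lambda_s(V^Tx)$, where $\Lambda_s$ is the density of $N(m_s,J_s)$ relative to $N(0,I_M)$. With $A_M$ also held fixed, we call this the \emph{reduced model}.

\emph{Step 2: overlaps decay along the chain.}
In the reduced model, let $V'$ be a conditionally independent copy of $V$ given $X$. A prime on any other quantity means that it is computed from $(X,V')$. Define
\[
t_j=Xv_j\in\R^N,\qquad\rho_j=\|\ip{v_j}{v_j'}\|_{L^2},\qquad\bar\rho_j=\max_{i\ge j}\rho_i,\qquad\nu=N/d .
\]
Because each $J_s$ is tridiagonal, Lemma~\ref{lem:row} applies to $f=t_j$. The first entry of $t_j$ has fourth moment at most $Cn^2$ for $j=1$, and at most $C$ otherwise. Inserting the resulting bound into Lemma~\ref{lem:col}(a) gives
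\[
\rho_j\le C\Bigl\{\frac nd\,1(j=1)+d^{-1/2}+\nu\max_{|i-j|\le1}\rho_i\Bigr\}.
\]
For small $\nu$ this yields $\bar\rho_1\le C(n/d+d^{-1/2})$, and $\bar\rho_j\le C(d^{-1/2}+\nu\bar\rho_{j-1})$ for $j\ge2$. Therefore
\begin{equation}\label{eq:decay}
\bar\rho_j\le C\bigl\{(n/d)\nu^{j-1}+d^{-1/2}\bigr\},\qquad1\le j\le M .
\end{equation}

\emph{Step 3: a group in the last layer resembles noise.}
Let $P$ be the law of $X$ in the reduced model, and let $Z(X)=\E_V\prod_s\Lambda_s(V^Tx_s)$ be its density relative to a standard normal matrix. For $g\in A_M$, let $P^g$ be the law obtained by replacing the columns $X_g$ by independent standard normal entries.

The Gaussian logarithmic Sobolev inequality \citep{gross} states that a law with density $F$ relative to $N(0,I)$ has Kullback--Leibler divergence from $N(0,I)$ at most $\frac12\E\|\nabla\log F\|^2$, the expectation being under that law. We apply it to the conditional law of $X_g$ given the other columns, and sum over $g$:
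\[
\sum_{g\in A_M}\mathrm{KL}(P\,\|\,P^g)\le\tfrac12\,\E\|\nabla_{X_{A_M}}\log Z\|_F^2 .
\]
The gradient equals $\E(fv_M^T\mid X)$, where $f\in\R^N$ has entries
\[
f_s=\partial_M\log\Lambda_s(\tau_s)=\tau_{s,M}-\{J_s^{-1}(\tau_s-m_s)\}_M .
\]
Its expected squared norm is thus $\E\{\ip f{f'}\ip{v_M}{v_M'}\}$.

The covariance of $f_s$ and $\tau_{s,i}$ is $(J_s)_{Mi}-1(i=M)$, which vanishes for $i<M-1$. So Lemma~\ref{lem:row} applies with $j=M$. Here $\E f_1^4\le Cn^2$ if $M=1$, and $\E f_1^4\le C$ otherwise. Put $\Xi=(n/d)\nu^L+d^{-1/2}$. By that lemma and \eqref{eq:decay},
\[
\|\ip f{f'}\|_{L^2}\le Cd\,\Xi,\qquad\rho_M\le C\,\Xi .
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:kl}
\frac1h\sum_{g\in A_M}\mathrm{KL}(P\,\|\,P^g)\le Cq\,\Xi^2\le C(\ell\,\Gamma_{L+1}^2+1).
\end{equation}

\emph{Step 4: the last layer cannot be located.}
Let $A_M$ be random again, and let $g^*$ be uniform in $A_M$. Let $Q$ be the law of $(A_M,g^*,X)$, and let $Q'$ be its law after $X_{g^*}$ is replaced by noise. Then \eqref{eq:kl} bounds $\mathrm{KL}(Q\,\|\,Q')$.

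Under $Q'$, the law of $X$ depends on $(A_M,g^*)$ only through $A_M\setminus\{g^*\}$. Given this set and $X$, the group $g^*$ is uniform over at least $m-k$ groups. For $m/k$ large it follows that
\[
Q'(g^*\in\hat G)\le\frac{\sqrt{km}}{m-k}\le e^{-\ell/3}.
\]
Any event $B$ satisfies $Q(B)\log\{1/Q'(B)\}\le\mathrm{KL}(Q\,\|\,Q')+\log2$. Hence
\[
Q(g^*\in\hat G)\le C(\Gamma_{L+1}^2+1/\ell)\le\eta/2
\]
when $\Gamma_{L+1}$ is small and $m/k$ is large. The left side equals $\E|\hat G\cap A_M|/h$ given $\mathbf y$. Adding the probability $\eta/2$ from Step 1 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $N/(kq)$ is small enough for Theorem~\ref{thm:hidden} to apply with a small $\eta_1$ in place of $\eta$. Put $\xi=\|\Pi_{\hat G}v_M\|$. For $g\in A_M$ we have $\E\|v_{M,g}\|^4=q(q+2)/\{d(d+2)\}\le3/h^2$. By Cauchy--Schwarz,
\[
\E\xi^2\le\Bigl\{\E|\hat G\cap A_M|\cdot\E\sum_{g\in A_M}\|v_{M,g}\|^4\Bigr\}^{1/2}\le\sqrt{3\eta_1}.
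\]
Let $u$ be the population least squares coefficient on $\hat G$. Then $\|u\|\le\sqrt\kappa$, so the last coordinate of $V^Tu$ has absolute value at most $\sqrt\kappa\,\xi$. By Lemma~\ref{lem:jacobi} and the triangle inequality,
\[
r-R^2(\hat G)=\|u-w\|_\Sigma^2\ge\|V^Tu-\sqrt r\,\omega\|_J^2\ge\bigl(\sqrt{r\eps_L}-\sqrt\kappa\,\xi\bigr)_+^2\ge r\eps_L-2\sqrt\kappa\,\xi .
\]
Choose $\eta_1$ with $2\sqrt\kappa\,(3\eta_1)^{1/4}\le\eta$. The claim then holds on average over $(A_M,V)$, and hence for some value of $(A_M,V)$.

It remains to remove the restriction on $N$. If $L=0$, then $\Sigma=I$. The unlabeled rows are then independent of everything else, and we may take $N=n\le\Gamma_1kq$. This proves the case $L=0$, for $\Gamma_1\le c_0$, say.

Now let $L\ge1$. If $\Gamma_1\le c_0$, the case $L=0$ gives a stronger conclusion than is required, because $\eps_0=1$. Otherwise $\{\min(N,kq)/(kq)\}^L=\Gamma_{L+1}/\Gamma_1\le c/c_0$, and $N/(kq)$ is as small as we need.
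\end{proof}

\section{Proofs of Theorems~\ref{thm:stair} and \ref{thm:support}}\label{sec:C}

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
Since $b/k\to\infty$, also $m/k\to\infty$. Theorem~\ref{thm:upper} gives $\limsup\mathcal R\le\eps_L+\eta$ for $L\ge1$, and this bound is trivial for $L=0$. Theorem~\ref{thm:lower} gives $\liminf\mathcal R\ge r\eps_L-\eta$, using only Gaussian linear models. Let $\eta\downarrow0$ and $r\uparrow1$. For the supervised case, note that $N=n$ gives $\Gamma_L=\min\{(n/n_L)^L,\,n/n_1\}$, and that $n_1\le n_L$ for $L\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
Each relevant group has $\|w_g\|^2\ge R^2(G)-R^2(G\setminus\{g\})\ge\alpha$, and $\|w\|^2\le\kappa$. So there are at most $\kappa/\alpha$ relevant groups, and $R_k^2=R^2(G)$. A set that omits one of them has $R^2$ at most $R_k^2-\alpha$. The first claim follows from Theorem~\ref{thm:upper}, applied with $b=\lfloor\sqrt{km}\rfloor$ and a tolerance smaller than $\alpha-\eps_L$.

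For the second claim, use the chain model with $L-1$ in place of $L$ and with $k=L$, so that each of its $L$ layers is one group. Choose $r<1$ with $r\eps_{L-1}\ge\alpha$. The layers after $A_j$ are independent of $y$ and the layers before $A_j$, taken jointly. Hence, by Lemma~\ref{lem:jacobi},
\[
R^2(G\setminus A_j)=R^2(A_1\cup\cdots\cup A_{j-1})\le R^2(G\setminus A_L)\le r-r\eps_{L-1}.
\]
Thus every layer is relevant and the model lies in $\mathcal P_\alpha$. If $n\le cn_*$, then both $N/(kq)$ and $\Gamma_L$ are small. By Theorem~\ref{thm:hidden}, the last layer is selected with probability at most $\eta$ on average over $(A_L,V)$, and hence for some value of $(A_L,V)$.
\end{proof}

\section{Lemmas and Proofs}\label{sec:D}

Lemmas~\ref{lem:batch} and \ref{lem:score} serve the upper bounds. Lemmas~\ref{lem:jacobi}--\ref{lem:row} serve the lower bound.

\begin{lemma}\label{lem:batch}
Let $(z_s,r_s)\in\R^D\times\R$, $s\le n'$, be i.i.d., with $\|r_s\|_{\psi_2}\le K$ and $\|u^Tz_s\|_{\psi_2}\le K$ for all unit vectors $u$. For $1\le t\le n'$, with probability at least $1-Ce^{-t}$,
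\[
\Bigl\|\frac1{n'}\sum_sr_sz_s-\E r_1z_1\Bigr\|\le C\sqrt{\frac{D+t}{n'}} .
\]
\end{lemma}

\begin{proof}
By Bernstein's inequality \citep[Section 2.8]{vershynin}, an average of $n'$ i.i.d.\ products of two such sub-Gaussian variables is within $C(\sqrt{t'/n'}+t'/n')$ of its mean, except with probability $2e^{-t'}$. We use it with $t'=t+D\log5$ on a $1/2$-net of the unit sphere with at most $5^D$ points.

For $D\le n'$, applying it to $r_s\,u^Tz_s$ proves the claim. For $D>n'$, applying it to $(u^Tz_s)^2$ gives $\sup_{\|u\|=1}\sum_s(u^Tz_s)^2\le CD$. With $t'=t$ it also gives $\sum_sr_s^2\le Cn'$. By Cauchy--Schwarz, the average then has norm at most $C\sqrt{D/n'}$, while $\|\E r_1z_1\|\le C$.
\end{proof}

\begin{lemma}\label{lem:score}
Suppose that Assumption~\ref{ass} holds, $b\ge2a^Lk$ and $\Gamma_L$ is large enough. Let $\zeta=C(k\Gamma_L)^{-1/2}$. Given the earlier rounds, each score in round $i$ satisfies $|\beta_g-\|u_{i,g}\||\le\zeta$, except with probability $C(k/m)^2$. The same holds in the backward step, with $\tilde w$ in place of $u_i$.
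\end{lemma}

\begin{proof}
Since $n\ge\Gamma_L\ell$, every batch has size at least $2\ell$. Put $\sigma_j^2=n^{-1}\{kq/\min(N,kq)\}^{j-1}$, which is nondecreasing in $j$. Let $B$ be a fixed matrix with $D$ rows and $\|B\|\le1$, whose nonzero columns lie in at most $b$ groups. We claim that, within one run,
\begin{equation}\label{eq:runerror}
\|B(\hat u_j-u_j)\|\le C\sigma_j\sqrt{D+\ell},
\end{equation}
except with probability $Ce^{-2\ell}=C(k/m)^2$.

For $j=1$, this is Lemma~\ref{lem:batch} with $z=Bx$ and $r=y$. For the inductive step, write
\[
B(\hat u_{j+1}-u_{j+1})=B\Sigma\Pi_{U_j}(\hat u_j-u_j)+B(\hat\Sigma_j-\Sigma)\Pi_{U_j}\hat u_j .
\]
The induction hypothesis bounds the first term, because $\|B\Sigma\Pi_{U_j}\|\le1$. It also gives $\|\Pi_{U_j}\hat u_j\|\le1+C\sigma_j\sqrt{kq}$. Conditionally on $\hat u_j$, Lemma~\ref{lem:batch} then bounds the second term by
\[
C\bigl(1+\sigma_j\sqrt{kq}\bigr)\sqrt{(D+\ell)/N}\le C\sigma_{j+1}\sqrt{D+\ell},
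\]
where we used $N\ge n$. This proves \eqref{eq:runerror}.

Fix $g$, put $t=\|u_{i,g}\|$, and let $e$ and $e'$ be the errors of the two runs in group $g$. Apply \eqref{eq:runerror} three times, the last time conditionally on $e$:
\[
\|e\|\le C\sigma_L\sqrt q,\qquad|\ip{u_{i,g}}e|\le C\sigma_L\sqrt\ell\,t,\qquad|\ip{u_{i,g}+e}{e'}|\le C\sigma_L\sqrt\ell\,(t+\|e\|).
\]
Let $\zeta_0^2=\sigma_L^2\sqrt{q\ell}=1/(k\Gamma_L)$. Since $q\ge\ell$, we obtain $|\beta_g^2-t^2|\le C(\zeta_0t+\zeta_0^2)$. If $t\le\zeta_0$, use $|\beta_g-t|\le|\beta_g^2-t^2|^{1/2}$. Otherwise use $|\beta_g-t|\le|\beta_g^2-t^2|/t$. In both cases $|\beta_g-t|\le C\zeta_0$.

By the triangle inequality, $\hat w-\tilde w$ also satisfies \eqref{eq:runerror} with $\sigma_L$. The same argument therefore covers the backward step.
\end{proof}

The next lemma is the classical fact that the Chebyshev bound for conjugate gradients is attained.

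\begin{lemma}\label{lem:jacobi}
Let $M=L+1$. There are a symmetric tridiagonal $M\times M$ matrix $J$ with spectrum in $[1/\kappa,1]$ and a vector $\omega$ with the following properties: $\|\omega\|_J=1$, the vector $J\omega$ is a positive multiple of $e_1$, and $\|z-\omega\|_J^2\ge\eps_L$ whenever $z_M=0$. For $L=0$ one can take $J=1$.
\end{lemma}

\begin{proof}
For $L=0$ take $J=\omega=1$. For $L\ge1$, there are points $t_1<\cdots<t_M$ in $[1/\kappa,1]$ with $\pi_L(t_i)=(-1)^{i-1}\sqrt{\eps_L}$. By Lagrange interpolation, each polynomial $F$ of degree at most $L$ satisfies $F(0)=\sum_ia_iF(t_i)$, where $a_i=\prod_{j\ne i}t_j/(t_j-t_i)$ has sign $(-1)^{i-1}$. Taking $F=\pi_L$ shows that the weights $\mu_i=|a_i|\sqrt{\eps_L}$ sum to one. Hence, whenever $F(0)=1$,
\[
\sum_i\mu_iF(t_i)^2\ge\Bigl(\sum_i\mu_i|F(t_i)|\Bigr)^2\ge\eps_L .
\]
Let $D=\mathrm{diag}(t_i)$ and $u=(\sqrt{\mu_it_i})_i$. The vectors $u,Du,\ldots,D^Lu$ are linearly independent. Orthonormalize them in this order, and let $J$ and $\omega$ represent $D$ and $D^{-1}u$ in the resulting basis. Then $J$ is tridiagonal, $J\omega=\|u\|e_1$ and $\|\omega\|_J^2=\sum_i\mu_i=1$.

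A vector $z$ with $z_M=0$ represents $F_1(D)u$ for a polynomial $F_1$ of degree less than $L$. For such a vector, $\|z-\omega\|_J^2=\sum_i\mu_i\{1-t_iF_1(t_i)\}^2\ge\eps_L$.
\end{proof}

The last two lemmas concern the reduced model from the proof of Theorem~\ref{thm:hidden}, with $N/d$ below a small enough constant. We write $\Omega_j=\E(v_jv_j^T\mid X)$, so that $\rho_j^2=\E\|\Omega_j\|_F^2$.

\begin{lemma}\label{lem:col}
(a) We have $\rho_j\le C\bigl(d^{-1}\|\ip{t_j}{t_j'}\|_{L^2}+d^{-1/2}\bigr)$.

(b) Let $\Omega_j^-$ be the conditional expectation of $v_jv_j^T$ given a fixed nonempty subset of the rows. Then $\|\Omega_j^-\|\le1/(2\bar\kappa)$, except with probability $C/d$.
\end{lemma}

\begin{proof}
Let $Y$ be the $N\times d$ block of $X$ in layer $j$. Regard $v_j$ as a vector in $\R^d$, and let $W=YY^T$. Then $W\succeq Y(I-v_jv_j^T)Y^T$, which is the Gram matrix of an $N\times(d-1)$ standard normal matrix. The least singular value of such a matrix is at least $\sqrt{d-1}-\sqrt N-t$, except with probability $e^{-t^2/2}$ \citep{davidson}. Thus $\|W^{-1}\|\le2/d$, except with probability $e^{-cd}$.

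The projection of $v_j$ onto the row space of $Y$ is $Y^TW^{-1}t_j$. The likelihood depends on $v_j$ only through $t_j=Yv_j$. The posterior is therefore invariant under orthogonal maps of the component of $v_j$ in $\ker Y$. Consequently
\begin{equation}\label{eq:omega}
\Omega_j=Y^TW^{-1}\,\E(t_jt_j^T\mid X)\,W^{-1}Y+\alpha_j\Pi_{\ker Y},\qquad0\le\alpha_j\le\frac1{d-N},
\end{equation}
where $\Pi_{\ker Y}$ is the orthogonal projection onto the kernel. It follows that
\[
\|\Omega_j\|_F^2\le\|W^{-1}\|^2\,\|\E(t_jt_j^T\mid X)\|_F^2+\frac1{d-N}.
\]
We also have $\|\Omega_j\|_F\le1$ and $\E\|\E(t_jt_j^T\mid X)\|_F^2=\E\ip{t_j}{t_j'}^2$. This proves (a).

For (b), the same argument applies to any subset of the rows, so we keep the notation. Put $\chi=t_j^TW^{-1}t_j\in[0,1]$. By \eqref{eq:omega}, $\|\Omega_j\|\le\max\{\E(\chi\mid X),1/(d-N)\}$. The second entry is small, because $N\ge1$ and $N/d$ is small.

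The vector $t_j$ is normal, with covariance at most $I$ and a mean of squared norm at most $2n/\eta$. For small $N/d$ we therefore have $\|t_j\|^2\le d/(8\bar\kappa)$, except with probability $e^{-cd}$. So the event $B=\{\chi>1/(4\bar\kappa)\}$ has probability at most $2e^{-cd}$. Finally, $\E(\chi\mid X)\le1/(4\bar\kappa)+\Pr(B\mid X)$, and Markov's inequality proves (b).
\end{proof}

\begin{lemma}\label{lem:row}
Fix $j$, and let $f\in\R^N$, where $f_s$ is a function of $\tau_s$. Suppose that for each $s\ge2$, the entry $f_s$ is linear in $\tau_s$ with bounded coefficients, and is uncorrelated with $\tau_{s,i}$ whenever $|i-j|>1$. Then
\[
\|\ip f{f'}\|_{L^2}\le(\E f_1^4)^{1/2}+C\sqrt N+CN\max_{|i-j|\le1}\rho_i .
\]
\end{lemma}

\begin{proof}
Let $\mathcal I=\{i:|i-j|\le1\}$. The first row contributes at most $(\E f_1^4)^{1/2}$. For the other rows,
\[
\E\Bigl(\sum_{s\ge2}f_sf_s'\Bigr)^2=\sum_{s,t\ge2}\E\bigl[\{\E(f_sf_t\mid X)\}^2\bigr],
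\]
and the diagonal terms sum to at most $CN$. Since $N^2/d\le N$, it suffices to prove that for distinct $s,t\ge2$,
\begin{equation}\label{eq:pair}
\E\bigl[\{\E(f_sf_t\mid X)\}^2\bigr]\le C\sum_{i\in\mathcal I}\rho_i^2+C/d .
\end{equation}

\emph{Removing two rows.}
Condition on all rows other than $s$ and $t$, and let $\mu$ be the resulting posterior of $V$. Put $\Omega_i^-=\int v_iv_i^T\,d\mu$ and $\Omega=\sum_i\Omega_i^-$. The matrix $\Omega$ is block diagonal over the layers and has trace $M$. Jensen's inequality gives $\E\|\Omega_i^-\|_F^2\le\rho_i^2$.

The pair $(\tau_s,\tau_t)$ is independent of the other rows. So the conditional expectation of $\{\E(f_sf_t\mid X)\}^2$ is always at most $\E f_s^2f_t^2\le C$. By Lemma~\ref{lem:col}(b), the event $\bar\kappa\|\Omega\|>1/2$ thus contributes at most $C/d$ to \eqref{eq:pair}. Assume from now on that $\bar\kappa\|\Omega\|\le1/2$.

Write $F_s(\tau)=f_s(\tau)\Lambda_s(\tau)$. By Bayes' formula, the conditional expectation just mentioned equals $\E_0(\mathcal N^2/\mathcal D)$. Here $x_s$ and $x_t$ are independent standard normal vectors under $\E_0$, and
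\[
\mathcal N=\int F_s(V^Tx_s)F_t(V^Tx_t)\,d\mu,\qquad\mathcal D=\int\Lambda_s(V^Tx_s)\Lambda_t(V^Tx_t)\,d\mu .
\]

\emph{The denominator.}
Because $\bar\kappa^{-1}I\preceq J_s\preceq I$ and $m_s=0$, we have $\Lambda_s(\tau)\ge\exp(-\bar\kappa\|\tau\|^2/2)$, and likewise for $\Lambda_t$. By Jensen's inequality,
\[
\mathcal D\ge\exp\{-\bar\kappa(x_s^T\Omega x_s+x_t^T\Omega x_t)/2\}.
\]
Let $\tilde\E$ denote expectation when the rows are independent $N(0,(I-\bar\kappa\Omega)^{-1})$ vectors. Since $\det(I-\bar\kappa\Omega)^{-1}\le e^{2\bar\kappa M}$,
\begin{equation}\label{eq:tilt}
\E_0\frac{\mathcal N^2}{\mathcal D}\le e^{2\bar\kappa M}\,\tilde\E\mathcal N^2=e^{2\bar\kappa M}\iint\Psi_s(V,V')\Psi_t(V,V')\,d\mu(V)\,d\mu(V'),
\end{equation}
where $\Psi_s(V,V')=\tilde\E\{F_s(V^Tx)F_s(V'^Tx)\}$.

\emph{Only the neighboring layers matter.}
Fix $V$ and $V'$. Under $\tilde\E$, the pairs $(\xi_i,\xi_i')=(v_i^Tx,v_i'^Tx)$ are centered normal and independent over $i$. Their $2\times2$ covariance matrices $\Delta_i$ satisfy
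\[
\|\Delta_i-I_2\|\le|\ip{v_i}{v_i'}|+4\bar\kappa\|\Omega_i^-\|\le3 .
\]
Replace $\Delta_i$ by $I_2$ for each $i\in\mathcal I$, moving along a straight line. Along this line, the derivative of $\E\{F_s(\xi)F_s(\xi')\}$ is half the inner product of the change in covariance with the expected Hessian. Since $J_s\preceq I$, the derivatives of $F_s$ grow at most polynomially, and the expected Hessian is bounded. The replacement therefore changes $\Psi_s$ by at most $C\sum_{i\in\mathcal I}\|\Delta_i-I_2\|$.

After the replacement, $\xi_{\mathcal I}$ is standard normal and independent of $\xi_{\mathcal I^c}$ and $\xi'$. Integrating $F_s(\xi)$ over $\xi_{\mathcal I}$ gives the marginal likelihood ratio of $\xi_{\mathcal I^c}$, multiplied by $\E(f_s\mid\tau_{s,\mathcal I^c}=\xi_{\mathcal I^c})$. This conditional mean is zero, because $f_s$ is centered, jointly normal with $\tau_{s,\mathcal I^c}$, and uncorrelated with it. So the value after the replacement is zero, and
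\[
|\Psi_s(V,V')|\le C\sum_{i\in\mathcal I}\bigl(|\ip{v_i}{v_i'}|+\|\Omega_i^-\|\bigr).
\]
The same bound holds for $\Psi_t$.

Finally, $\iint\ip{v_i}{v_i'}^2\,d\mu\,d\mu=\|\Omega_i^-\|_F^2\ge\|\Omega_i^-\|^2$. Hence \eqref{eq:tilt} is at most $C\sum_{i\in\mathcal I}\|\Omega_i^-\|_F^2$. Taking expectations over the other rows proves \eqref{eq:pair}.
\end{proof}

\end{document}
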